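# Deterministic Ridge Regression in Streams: Optimal Trade-offs Between Space and Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequent Directions (FD) solves ridge regression deterministically in $O(kd)$ words, where $d$ is the number of features and $k$ is the effective dimension. Accelerated gradient methods use $O(d)$ words, but take about $\sqrt\kappa$ passes at condition number $\kappa$. We prove that deterministic algorithms cannot avoid both costs. For $d\ge k^6$, every deterministic algorithm with $s\ge d$ bits of memory needs $\Omega(\min\{\sqrt\kappa,\,kd/s\}/\log^2k)$ passes, even for constant relative error. Nothing is assumed about what the algorithm stores. On the same inputs, a random sketch succeeds with two passes and $O(d)$ words. We also give a multi-pass form of FD that matches the trade-off up to logarithmic factors and word size. In terms of $T=\|A\|_F^2/\gamma$, the optimal number of passes with $md$ words in high dimension is about $(T/m)^{1/3}$, whereas FD preconditioning with Chebyshev acceleration gives $(T/m)^{1/2}$.

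## 1 Introduction

Given data $A\in\mathbb R^{n\times d}$, targets $b\in\mathbb R^n$ and $\gamma>0$, ridge regression asks for
$$x^\star=\arg\min_x\ \tfrac12\|Ax-b\|^2+\tfrac\gamma2\|x\|^2=H^{-1}A^\top b,\qquad H=A^\top A+\gamma I. \tag{1}$$
When the rows arrive in a stream, the obstacle is the $d^2$ words needed to hold the Hessian $H$. Three quantities govern the known ways around it:
$$\kappa=1+\|A\|^2/\gamma,\qquad d_\gamma=\operatorname{tr}(A^\top AH^{-1}),\qquad T=\|A\|_F^2/\gamma .$$
The effective dimension $d_\gamma$ is at most $\min\{\operatorname{rank}A,T\}$.

Frequent Directions (Liberty, 2013; Ghashami et al., 2016) replaces $A$ by a small deterministic summary. Shi and Phillips (2020) showed that a summary with $O(d_\gamma)$ rows estimates $x^\star$ to constant relative error in one pass. Dickens (2020) used such a summary as a preconditioner, so that further passes give high accuracy. Both methods need on the order of $d_\gamma d$ words.

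It is not clear that this memory is needed once several passes are allowed. The answer has only $d$ coordinates, and a gradient can be computed in one pass with $O(d)$ words. This leaves two questions.

1. **Necessity.** Can a deterministic algorithm remove the dependence on $\kappa$ with much less memory than FD?
2. **Trade-offs.** If the FD summary does not fit in memory, how many passes are needed?

### 1.1 Contributions

We answer both questions when $d$ is polynomially larger than the effective dimension.

1. **Lower bound.** For $d\ge k^6$, a deterministic algorithm with $s\ge d$ bits needs
$$\Omega\big(\min\{\sqrt\kappa,\ kd/s\}/\log^2k\big)$$
passes on inputs with $d_\gamma\le k$ (Theorem 2). To improve substantially on the accelerated rate, an algorithm must spend as much in passes times memory as FD does.
2. **Matching algorithm.** We give a deterministic algorithm with $O(md+k^4)$ words and $\tilde O(k/m)$ passes, for every $m\le k$ and every stream length (Theorem 3). It never holds its preconditioner explicitly. With another choice of parameters it takes $\tilde O((T/m)^{1/3})$ passes, which is also optimal (Theorem 4).

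These results quantify the value of randomness for regression. On inputs with $k$ rows and memory nearly linear in $d$, randomized algorithms need two passes, while deterministic algorithms need nearly $k$.

### 1.2 Related Work

| Method | Deterministic | Memory | Passes |
|---|---|---|---|
| FD (Shi and Phillips, 2020; Dickens, 2020) | yes | $kd$ | $1$ |
| Chebyshev iteration | yes | $d$ | $\sqrt\kappa$ |
| FD-preconditioned Chebyshev iteration | yes | $md$ | $(T/m)^{1/2}$ |
| Column sketching, $n\le k$ (Fact 1) | no | $d+k^3$ | $2$ |
| **Algorithm 1** | yes | $md$ | $k/m$; $\ (T/m)^{1/3}$ |
| **Lower bound** | yes | $md$ | $\min\{\sqrt\kappa,k/m\}$; $\ (T/m)^{1/3}$ |

*Table 1: Constant relative error, with $d_\gamma\le k$ and $d$ large. Logarithmic factors and word size are suppressed.*

FD is known to be space-optimal when the required output is a covariance sketch or a low-rank approximation (Woodruff, 2014; Ghashami et al., 2016). Huang et al. (2017) prove a deterministic communication bound for covariance sketches. In these problems the output itself carries about $kd$ bits, so the bounds do not extend to computing the single vector $x^\star$.

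For regression, Dagan et al. (2019) prove a quadratic one-pass memory bound, and Vempala et al. (2020) prove quadratic communication bounds for linear systems. These hold for randomized algorithms. By Fact 1, no bound of that kind can exceed $O(d+k^3)$ words on our inputs once two passes are allowed.

The $\sqrt\kappa$ barrier is classical for oracle methods (Nemirovski and Yudin, 1983); see Dereziński et al. (2026) for recent matrix–vector bounds. Arjevani and Shamir (2015) prove it for distributed algorithms under a span assumption. Woodworth and Srebro (2016) separate deterministic from randomized oracle methods for finite sums. These models restrict how the data are accessed or combined, whereas we restrict only memory and passes.

**Our Approach.** We build the Nemirovski–Yudin chain one link at a time, inside the set of inputs that the algorithm has not yet distinguished. Discarding rows about which the algorithm knows too much follows the thickness argument of Raz and McKenzie (1999). Lemma 1 uses the Cauchy–Schwarz argument behind Khintchine's recurrence theorem. The main new step is a determinant argument showing that the discarded rows cannot short-circuit the chain. The algorithm combines FD with derandomized sampling (Raghavan, 1988) and hierarchical merging of singular subspaces (Iwen and Ong, 2016).

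**Paper Outline.** Section 2 fixes the model. Section 3 presents the lower bound and Section 4 the algorithm. Full proofs are in Appendices A and B.

## 2 Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and logarithms are base 2. Let $\Delta_\ell(A)=\|A-A_\ell\|_F^2$, where $A_\ell$ is a best rank-$\ell$ approximation. An estimate $\hat x$ has *relative error* $\varepsilon$ if $\|\hat x-x^\star\|\le\varepsilon\|x^\star\|$.

**Streaming Model.** An algorithm knows $\gamma$ and reads the labelled rows in the same order in every pass. In the lower bound it keeps an $s$-bit state, updates it by an arbitrary function of the current row, position and pass, and outputs a function of the final state. In the upper bound we count words of exact arithmetic, as is usual for FD.

**Frequent Directions.** We use the following guarantee.

**Theorem 1** (Ghashami et al., 2016). *In one pass and $O(\ell d)$ words, FD computes $B\in\mathbb R^{2\ell\times d}$ such that*
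$$0\preceq A^\top A-B^\top B\preceq\mu I,\qquad \mu:=\frac{\|A\|_F^2-\|B\|_F^2}{2\ell}\le\frac{\Delta_\ell(A)}{\ell}.$$

**Randomized Sketching.** The next fact is known (Chen et al., 2015; Kacham and Woodruff, 2022). We recall the argument for comparison.

**Fact 1.** *If $A$ has at most $k$ rows, a randomized algorithm with two passes and $O(d+k^3)$ words has relative error $1/3$ with probability $9/10$.*

Let $P$ project onto the row space of $A$. A CountSketch $\Pi\in\mathbb R^{d\times O(k^2)}$, described by $O(1)$ words, satisfies $\|P(I-\Pi\Pi^\top)P\|\le1/4$ with probability $9/10$ (Nelson and Nguyen, 2013). Store $A\Pi$ and $b$ in the first pass. In the second pass form $\hat x=A^\top K^{-1}b$, where $K=A\Pi\Pi^\top A^\top+\gamma I$. Then $\hat x-x^\star=A^\top K^{-1}A\,P(I-\Pi\Pi^\top)P\,x^\star$, and $\|A^\top K^{-1}A\|\le4/3$.

## 3 Lower Bounds for Deterministic Ridge Regression

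**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $k,\kappa\ge2$, $d\ge k^6$ and $s\ge d$. Suppose a deterministic $p$-pass algorithm with $s$ bits has relative error $1/2$ on every input with at most $k$ rows and $1+\|A\|^2/\gamma\le\kappa$. Then*
$$p\ \ge\ \frac{c}{\log^2k}\,\min\Big\{\sqrt\kappa,\ \frac{kd}{s}\Big\}.$$
*This holds even if all entries of $A$ and $b$ have $O(\log d)$ bits.*

By Fact 1, no single input distribution can prove this theorem. The hard input has to be built from the algorithm. It has the form
$$A=\begin{pmatrix}0&0&\eta w_1^\top\\ I_r&0&U_1\\ I_r&0&U_1'\\ 0&I_r&U_2\\ 0&I_r&U_2'\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\\ \vdots\\0\end{pmatrix}, \tag{2}$$
where $\eta$ is small. We call the rows containing $U_\sigma$ and $U_\sigma'$ *side* $\sigma$. Subtracting corresponding rows shows that side $\sigma$ acts through the difference $Z_\sigma=U_\sigma-U'_\sigma$.

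Both differences start at zero. Just before the $t$-th half-pass, we turn one row of the difference about to be read into a *link* $w_t-w_{t+1}$. The vectors $w_t$ are nearly orthogonal, and the change leaves all earlier states of the algorithm at block boundaries intact.

After $p$ passes, with $q=2p+1$, we can still choose the last link to be either $w_q$ or $w_q-w_{q+1}$. In the first case the links sum to $w_1$, so $x^\star$ is short. In the second case $A$ has a near-null vector correlated with $w_1$, so $x^\star$ is long. The algorithm gives the same output in both cases.

The difficulty is that the algorithm may have recorded hashes that tie many rows together. Changing one row then forces changes in other rows, and those changes could destroy the near-null vector. We maintain an ellipsoid of residuals that can be cancelled by small corrections to this vector. Either the forced changes produce residuals inside the ellipsoid, or they can be used to enlarge it substantially (Lemma 2). A bound on its volume limits how often the second case occurs (Lemma 3). Finally, we arrange for successive corrections to add in squares (Lemma 4). This is what gives the exponent $1/2$ on $\kappa$.

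**Remark 1.** Appending zero rows gives the same bound for $n>d$. Appending the rows of $\sqrt\gamma I$ with zero targets gives it for full-rank, unregularized least squares in which $A^\top A$ is a multiple of the identity plus a matrix of rank at most $k$.

## 4 Multi-Pass Frequent Directions Ridge Regression

With $O(md)$ words we cannot store $\ell\gg m$ directions in $\mathbb R^d$. We can store $\ell$ directions on an $m/\ell$ fraction of the coordinates. We can also describe a direction by a short list of row indices and weights, and rebuild it in one pass.

> **Algorithm 1: Multi-Pass FD Ridge Regression**
>
> **Input:** stream $(A,b)$, regularization $\gamma$, integers $m\le\ell$, accuracy $\varepsilon$.
>
> 1. Split the columns into $\Theta(\ell/m)$ groups.
> 2. For each group in turn, run FD. Replace its summary by $2\ell$ combinations of $O(\ell^2)$ input rows, and keep only the indices and weights.
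> 3. Merge the resulting subspaces along a binary tree, keeping the $2\ell$ leading directions of $A$ at each node.
> 4. Run Chebyshev iteration on (1), preconditioned with the subspace at the root.

**Theorem 3.** *Let $1\le m\le\ell$, $\varepsilon\in(0,1)$ and $h=\log(2\ell/m)$. Algorithm 1 is deterministic, uses $O(md+\ell^4)$ words, and reaches relative error $\varepsilon$ in*
$$O\left(\frac{\ell h}{m}+\sqrt{1+\frac{h\,\Delta_\ell(A)}{\ell\gamma}}\ \log\frac{2\kappa}{\varepsilon}\right)\ \text{passes.}$$

The first term pays for building the preconditioner and the second for using it. Balancing them matches the lower bound.

**Theorem 4.** *Consider deterministic algorithms with $O(md)$ words and relative error $1/2$. Up to polylogarithmic factors in the stated parameters and the word size, the optimal number of passes is:*

1. *$\min\{\sqrt\kappa,\,k/m\}$ on inputs with $d_\gamma\le k$ and $1+\|A\|^2/\gamma\le\kappa$, when $m\le k$ and $d\ge k^6$;*
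2. *$(T/m)^{1/3}$ on inputs with $\|A\|_F^2/\gamma\le T$, when $m\le T$ and $d\ge T^6$.*

**Remark 2.** The lower bounds count bits and the upper bounds count exact words. We do not give a rounding analysis of Algorithm 1. On the inputs of Theorem 2, however, $AA^\top$ can be computed exactly with $O(\log d)$-bit words in $\lceil k/m\rceil$ passes, by storing $m$ rows per pass.

## 5 Conclusion

In high dimension, the memory used by Frequent Directions is nearly the least with which a deterministic algorithm can solve ill-conditioned ridge regression in few passes. With less memory, the optimal number of passes is given by Theorem 4. Our proof needs $d\ge k^6$, and we do not know whether the same lower bound holds for $d$ close to $k$. The optimal dependence on the accuracy also remains open.

## Appendix A: Lower Bound Proofs

We prove the following quantitative statement.

**Proposition 1.** *There is an absolute constant $C$ such that the following holds. Let $p,m\ge1$ and $r\ge2$ be integers, let $L=\log r$, and suppose*
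$$r\ge CpmL^2,\qquad d\ge r^6,\qquad \gamma=\frac1{Cp^2L^3}.$$
*Every deterministic $p$-pass algorithm with $md$ bits fails to achieve relative error $1/2$ on some input of the form (2). This input has $4r+1$ rows, entries of $O(\log d)$ bits, and $\|A\|^2\le C$.*

Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ below do not depend on $C$. We take $C$ large, which also makes $r$ large.

### A.1 Families of Inputs

Fix a perfect square $D\in[d/4,d/2]$, and pad (2) with zero columns to dimension $d$. Set
$$M=2^{14},\qquad\eta=r^{-2},\qquad\tau=r^{-10},\qquad q=2p+1,\qquad\mathcal X=\frac{\{-M,\dots,M\}^D}{M\sqrt D}.$$
The *density* of $Y\subseteq\mathcal X$ is $|Y|/|\mathcal X|$. A *block* is an $r\times D$ matrix with rows in $\mathcal X$ and spectral norm at most $C_0$. For a suitable absolute constant $C_0\ge1$, at least half of $\mathcal X^r$ consists of blocks. This is the standard norm bound for matrices with independent, bounded, centred entries (Vershynin, 2018, Theorem 4.4.5). Each $w_t$ will be a difference of two points of $\mathcal X$, so the claims about the entries and $\|A\|$ hold.

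The computation consists of $2p$ *turns*. Odd turns read the first row and side 1, and even turns read side 2. Link $t$ belongs to the side with the same parity as $t$. For each turn we will record the states after its first block and after its second block. A block is *consistent* if, in its position, it produces the recorded transition in every turn so far. Any four consistent blocks together produce all the recorded states.

**Families.** A *family* for a side consists of:

- a set $F\subseteq[r]$ of *free* rows;
- a nonempty set $S\subseteq\mathcal X^F$;
- for each $\omega\in S$, a pair $(U(\omega),U'(\omega))$ of consistent blocks, both equal to $\omega$ on $F$.

Its *deficiency* is $\log(|\mathcal X|^{|F|}/|S|)\ge0$. The *cost* of an operation is the increase in deficiency. Initially $F=[r]$, $S$ is the set of all blocks, and $U(\omega)=U'(\omega)=\omega$. The initial deficiency is at most 1.

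We will only discard blocks, or pair a surviving first block with a different surviving second block. Hence any property shared by all surviving first blocks, or by all surviving second blocks, persists to the end. We write $Z=U-U'$ for the difference of a pair.

**Pinning.** Let $\varphi$ map blocks into the ball of radius $r^4$ in $\mathbb R^N$. Partition this ball into $2^{O(NL)}$ cells of diameter at most $\tau$. To *pin* $\varphi$ is to keep only the most common pair of cells for $(\varphi(U),\varphi(U'))$. This costs $O(NL)$. Afterwards, any two values of $\varphi(U)-\varphi(U')$ differ by at most $2\tau$, even after re-pairing.

**Lines.** For $i\in F$, a *line* is a class of elements of $S$ that agree outside row $i$. We identify a line with the set $Y\subseteq\mathcal X$ of its values in row $i$, and write $U(u),U'(u)$ for the blocks at $u\in Y$. A line is *thick* if its density is at least $2^{-2D}$.

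For $u,u'\in Y$, the blocks $U(u)$ and $U'(u')$ agree on $F\setminus\{i\}$, and row $i$ of their difference is $u-u'$. To *retire* row $i$, we choose a set of lines and one such pair on each. The result is a family with free rows $F\setminus\{i\}$. The deficiency of a set of lines means the deficiency of this family.

**Witnesses.** Each side keeps a list of unit vectors $g_j\in\mathbb R^D$, called *witnesses*, together with recorded *responses* $\rho_j\in\mathbb R^r$. The list is initially empty. Each side also keeps a vector $R\in\mathbb R^r$, initially zero. Put
$$\Gamma=\eta^2I+\sum_j\rho_j\rho_j^\top,\qquad |z|_\Gamma=\sqrt{z^\top\Gamma^{-1}z}.$$
Taking $\alpha_j=\rho_j^\top\Gamma^{-1}z$ and $e=\eta\Gamma^{-1}z$ gives
$$z=\sum_j\alpha_j\rho_j+\eta e,\qquad \|\alpha\|^2+\|e\|^2=|z|_\Gamma^2. \tag{3}$$
Recorded responses will always vanish on the free rows.

### A.2 Two Lemmas

The first lemma supplies the vector shared by two consecutive links.

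**Lemma 1.** *Let $Y,Y'\subseteq\mathcal X$ have densities at least $2^{-7D}$ and $2^{-2D}$, respectively. Let $X\subseteq\mathbb R^D$ be a subspace of codimension at most $5r^5$. Then there is $w\in Y-Y$ such that $\|w\|\ge1/M$, $\operatorname{dist}(w,X)\le\tau$, and $\{u\in Y':u+w\in Y'\}$ has density at least $2^{-6D}$.*

*Proof.* Partition $Y$ according to the projection onto $X^\perp$, using cells of diameter at most $\tau$. There are $2^{O(r^5L)}\le2^D$ cells, so some part has density at least $2^{-8D}$.

A ball of radius $1/M$ contains at most $8^D$ points of $\mathcal X$. Indeed, after rescaling to $\mathbb Z^D$, the unit cubes around these points lie in a ball of radius $\frac32\sqrt D$, whose volume is at most $(\frac32\sqrt{2\pi e})^D$. We can therefore greedily choose $J\ge2^{-11D}(2M+1)^D\ge2^{4D}$ points $u_1,\dots,u_J$ of that part, at pairwise distance at least $1/M$.

The translates $Y'-u_j$ lie in $\mathcal X-\mathcal X$, which we enlarge to a set of size $2^D|\mathcal X|$. Each translate occupies the same fraction $a\ge2^{-3D}$ of this set. By Cauchy–Schwarz, the sum of their indicator functions has mean square at least $(Ja)^2$. So two distinct translates overlap in a fraction at least $a^2-a/J\ge a^2/2$. This is at least $2^{-6D}|\mathcal X|$ points. If these translates are $Y'-u_i$ and $Y'-u_j$, take $w=u_j-u_i$. ∎

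Witnesses will come from small nets, so that fixing them is cheap. Let $K=\lceil100L\rceil$ and $\beta=1/(2\sqrt K)$. Split each subspace $X$ into at most $K$ orthogonal pieces of dimension at most $\lceil D/K\rceil$. Let $\mathcal N(X)$ be the union of $\frac12$-nets of their unit spheres, with
$$|\mathcal N(X)|\le K5^{\lceil D/K\rceil}.$$
Writing $P_X$ for the projection onto $X$, every vector $v$ has some $g\in\mathcal N(X)$ with $\langle g,v\rangle\ge\beta\|P_Xv\|$.

Let $\Lambda=C_1\beta^{-3}$ for a large absolute constant $C_1$, so that $\Lambda^2=O(L^3)$. Fix $\Gamma$, a subspace $X$ and a free row $i$. Consider a difference $Z=U(u)-U'(u')$ on a line, with $i$-th row $v$. Call $Z$ *bad* if $\|P_Xv\|\ge1/(2M)$ and some unit vector $g\in X$ satisfies
$$|\langle v,g\rangle|\le\eta\quad\text{and}\quad|Zg|_\Gamma>\Lambda.$$
Call a line bad if some pair $u,u'$ on it gives a bad difference.

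**Lemma 2.** *If $Z$ is bad, there are $g_1\in\mathcal N(X)$ and $g_2\in\mathcal N(X\cap g_1^\perp)$ such that the vectors $\rho_j=Zg_j$ satisfy*
$$\det(\Gamma+\rho_1\rho_1^\top+\rho_2\rho_2^\top)\ \ge\ 18C_0^2\,\eta^{-2}\det\Gamma.$$

*Proof.* Choose $g_1$ with $(\rho_1)_i=\langle v,g_1\rangle\ge a:=\beta/(2M)$. Row $i$ is free, so $\Gamma_{ii}=\eta^2$. By Cauchy–Schwarz, $|z_i|\le\eta|z|_\Gamma$ for every $z$. In particular $|\rho_1|_\Gamma\ge a/\eta$.

Let $\Gamma_1=\Gamma+\rho_1\rho_1^\top$, let $g$ be as in the definition of badness, and put $\lambda=|Zg|_{\Gamma_1}$. As in (3), we can write $Zg=\alpha\rho_1+z$ with $\alpha^2+|z|_\Gamma^2=\lambda^2$. The $i$-th coordinate gives $|\alpha|a\le\eta(1+\lambda)$. Since $|\rho_1|_\Gamma\le2C_0/\eta$,
$$\Lambda<|Zg|_\Gamma\le\lambda+2C_0(1+\lambda)/a.$$
For large $C_1$ it follows that $\lambda-1=\Omega(\beta\Lambda)$.

We have $|\rho_1|_{\Gamma_1}\le1$, so the projection $g'$ of $g$ onto $X\cap g_1^\perp$ satisfies $|Zg'|_{\Gamma_1}\ge\lambda-1$. Choose $\zeta$ with $\zeta^\top\Gamma_1\zeta=1$ and $\langle Z^\top\zeta,g'\rangle\ge\lambda-1$. The net property, applied to $Z^\top\zeta$, gives $g_2$ with
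$$|\rho_2|_{\Gamma_1}\ge\zeta^\top Zg_2\ge\beta(\lambda-1)=\Omega(\beta^2\Lambda).$$
The ratio of the determinants is therefore
$$(1+|\rho_1|_\Gamma^2)(1+|\rho_2|_{\Gamma_1}^2)=\Omega(\beta^6\Lambda^2\eta^{-2})=\Omega(C_1^2\eta^{-2}).$$
This proves the lemma for large $C_1$. ∎

### A.3 The Construction

**Preparing link $t$.** Do the following on the side that owns link $t$.

**(P1)** Put $\xi=\Gamma^{-1}R$ and pin the map $V\mapsto V^\top\xi$. Let $v_0=Z^\top\xi$ for one surviving pair.

**(P2)** Let $\Sigma=\mathbb E[U^\top U+U'^\top U']$, for a random pair on the *other* side. For $t=1$ this pair is uniform in the initial family. For $t>1$ its distribution is specified under "Waiting" below. Since $\operatorname{tr}\Sigma\le2r$, at most $2r^5$ eigenvalues exceed $r^{-4}$. Let $X$ be the orthogonal complement of their eigenvectors, of $v_0$, of all witnesses on both sides, and of all the vectors $n_j$ (defined below) chosen so far.

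**(P3)** Repeatedly take the least free row $i$ and apply the first case that holds.

- *Thin step.* The thick lines contain less than half of $S$. Retire $i$, keeping one existing pair from every line.
- *Absorbing step.* At least half of the thick lines are bad. Retire $i$, choosing a bad pair on each of them. Keep only the lines for which Lemma 2 returns the most common $(g_1,g_2)$, and pin $V\mapsto(Vg_1,Vg_2)$. Add $g_1,g_2$ as witnesses, recording the responses $Zg_1,Zg_2$ of one surviving pair. Replace $X$ by $X\cap\{g_1,g_2\}^\perp$.
- *Stop.* Otherwise keep only the thick lines that are not bad, and set $X_t=X$. Row $i$ will hold link $t$.

Each side has at most $2r$ witnesses, so $X_t$ has codimension at most $2r^5+O(r)$.

**Waiting.** Once $w_t$ is chosen, each kept line $Y$ carries the set $Y^*=\{u\in Y:u+w_t\in Y\}$. This set will have density at least $2^{-6D}$. We say that the side is *waiting*. Its pairs are $(U(u+w_t),U'(u))$ for $u\in Y^*$, and row $i$ of their difference is $w_t$. A random pair is drawn by choosing a uniform line and then a uniform $u\in Y^*$.

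**Trimming.** Let $G$ be the set of witnesses added during a preparation. On the other side, discard every pair that violates
$$\sum_{g\in G}\big(\|Ug\|^2+\|U'g\|^2\big)\le4|G|r^{-4}. \tag{4}$$
By (P2) and Markov's inequality, the discarded pairs have probability at most $1/4$. If that side is waiting, at least half of its lines retain at least half of $Y^*$, and we keep only those lines. Their remaining sets $Y^*$ have density at least $2^{-7D}$. Trimming costs at most 1.

Whenever Lemma 1 produces $w_t$, let $\bar w_t$ be its projection onto the subspace used in the lemma. Put
$$n_t=\bar w_t/\|\bar w_t\|^2,\qquad f_t=n_t+n_{t+1}.$$
Then $\|w_t-\bar w_t\|\le\tau$ and $\|n_t\|=O(1)$.

**Start.** Prepare link 1. Apply Lemma 1 with $Y=\mathcal X$, $X=X_1$ and each kept line as $Y'$. Let $w_1$ be the most common outcome, and keep the lines that produced it. There are at most $|\mathcal X|^2$ outcomes, so this costs $O(D)$. Side 1 is now waiting. Trim side 2, with $n_1/\|n_1\|\in X_1$ added to $G$.

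**Main loop.** For $t=1,\dots,2p$, perform four steps.

1. *Prepare* link $t+1$, and trim the waiting side.
2. *Choose $w_{t+1}$.* Apply Lemma 1 with $X=X_t\cap X_{t+1}$ to every combination of a set $Y^*$ on the waiting side and a kept line on the prepared side. Let $w_{t+1}$ be the most common outcome. On each side, keep the lines that occur in a combination with this outcome. This costs $O(D)$ on each side. The prepared side now starts waiting.
3. *Complete link $t$.* Every kept line for link $t$ has $u,u'\in Y^*$ with $u'-u=w_{t+1}$. Retire its row $i$ using the pairs $(U(u+w_t),U'(u'))$. Keep the most common exact values of row $i$ in the two blocks. From now on, row $i$ of $Z$ is $w_t-w_{t+1}$. Pin $V\mapsto Vf_t$, let $z_t=Zf_t$ for one surviving pair, and add $z_t$ to this side's $R$. This step costs $O(D)$.
4. *Run turn $t$.* On the side that owns link $t$, keep the pairs that produce the most common two states, and record these states. This costs at most $2md\le8mD$.

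By construction, all the vectors $n_t$ and all the witnesses are mutually orthogonal.

### A.4 Accounting

**Lemma 3.** *Neither side runs out of free rows.*

*Proof.* Fix a side and any moment of the construction. Suppose it has made $N_1$ thin steps and $N_2$ absorbing steps. Let $J\le N_1+N_2+q$ be its number of retired rows.

The matrix $\Gamma$ equals $\eta^2I$ outside its $J\times J$ submatrix on the retired rows. That submatrix has trace at most $J\eta^2+2N_2(2C_0)^2\le9C_0^2J$. Lemma 2 and the AM–GM inequality give
$$(18C_0^2\eta^{-2})^{N_2}\le\eta^{-2r}\det\Gamma\le(9C_0^2\eta^{-2})^J.$$
Since $9C_0^2\eta^{-2}\le r^5$, we obtain
$$N_2\le5L(N_1+q). \tag{5}$$

In a thin step there are at least $2^{2D-1}|S|/|\mathcal X|$ lines, so the deficiency falls by at least $D$. In the other two cases of (P3) there are at least $|S|/(2|\mathcal X|)$ thick lines, so passing to half of them costs at most 2. An absorbing step therefore costs at most
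$$2+2\log\big(K5^{\lceil D/K\rceil}\big)+O(rL)\le D/(10L).$$

Step (P1) costs $O(DL)$. Here we use $\|\xi\|\le|R|_\Gamma/\eta\le r^3$, which follows from Lemma 4 applied to the links already completed. Thus all remaining operations cost $O((m+L)D)$ per link. The deficiency is nonnegative, so by (5),
$$N_1D\le O\big(q(m+L)D\big)+\frac{N_2D}{10L}\le O\big(q(m+L)D\big)+\frac{(N_1+q)D}{2}.$$
Hence $N_1=O(p(m+L))$ and $J=O(pmL^2)$. This is less than $r$ when $C$ is large. ∎

**Lemma 4.** *On each side, $|R|_\Gamma^2=O(pL^3)$ at all times.*

*Proof.* Adding witnesses cannot increase $|R|_\Gamma$. It suffices to show that each link increases $|R|_\Gamma^2$ by $O(\Lambda^2)$.

Let $\Gamma,R,\xi$ be as in (P1) for link $t$, and let $\Gamma'$ be the matrix at the end of its preparation. The difference $Z$ that defines $z_t$ comes from a line that is not bad with respect to $\Gamma'$ and $X_t$. Its link row $v$ is within $2\tau$ of $\bar w_t-\bar w_{t+1}\in X_t$, so $\|P_{X_t}v\|\ge1/(2M)$. The vector $f_t$ lies in $X_t$ and is orthogonal to $\bar w_t-\bar w_{t+1}$, so $|\langle v,f_t\rangle|\le2\tau\|f_t\|\le\eta\|f_t\|$. Since $Z$ is not bad,
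$$|z_t|_{\Gamma'}\le\Lambda\|f_t\|=O(\Lambda).$$

By (P1), every later difference on this side satisfies $|\xi^\top Zg|\le2\tau\|g\|$ for $g\perp v_0$. This applies to $f_t$ and to each new witness. Hence $\Gamma'\xi=R+\delta$ with $\|\delta\|=O(r\tau)$, and
$$|z_t^\top\Gamma'^{-1}R|\le|z_t^\top\xi|+|z_t^\top\Gamma'^{-1}\delta|=O(\tau+r\tau\eta^{-2})=O(1).$$
Expanding the square gives $|R+z_t|_{\Gamma'}^2\le|R|_\Gamma^2+O(\Lambda^2)$. ∎

### A.5 Proof of Proposition 1

After turn $2p$, side 1 is waiting with $w_q$. Fix any surviving pair on side 2, with difference $Z_2$. We define two inputs.

- The *closed* input uses any waiting pair on side 1. Its last link is $w_q$.
- The *open* input completes link $q$. Apply Lemma 1 to one set $Y^*$, with $Y'=\mathcal X$ and $X=X_q\cap n_q^\perp\cap\ker Z_2$, to obtain $w_{q+1}$. Then perform step 3 on that line. Lemma 4 applies to this link as well.

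Both inputs consist of consistent blocks, so the algorithm returns the same $\hat x$ on both. In both cases $A^\top b=\eta w_1$, where $w_1$ is padded with zeros. Write $y=x^\star/\eta=H^{-1}w_1$. We will use $\|AH^{-1}\|\le1/(2\sqrt\gamma)$.

**Closed input.** The $q$ links sum to $w_1$, and each is the difference of two rows of $A$. Thus $w_1=A^\top\phi$ with $\|\phi\|^2=2q$, and
$$\|y_{\rm closed}\|\le\sqrt{q/(2\gamma)}. \tag{6}$$

**Open input.** On each side, use (3) and Lemma 4 to write $R=\sum_j\alpha_j\rho_j+\eta e$ with $\|\alpha\|^2+\|e\|^2=O(pL^3)$. Summing over the witnesses of both sides, put
$$x_0=\sum_{t=1}^{q+1}n_t-\sum_j\alpha_jg_j .$$
By orthogonality, $\|x_0\|^2=O(pL^3)$ and $\langle\bar w_1,x_0\rangle=1$. Hence $\langle w_1,x_0\rangle\in[\frac34,\frac54]$.

We now bound $Z_\sigma x_0$ for each side $\sigma$.

- On side 1, $\sum_tn_t$ is the sum of $f_t$ over its links. On side 2, it is that sum plus $n_1+n_{q+1}$. We have $Z_2n_{q+1}=0$, and $\|Z_2n_1\|=O(r^{-3/2})$ by (4).
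- By pinning, the side's own vectors $f_t$ and own witnesses contribute $R-\sum_j\alpha_j\rho_j=\eta e$, up to an error of norm $O(r^2\tau)$.
- Summing (4) over all preparations gives $\sum_g\|Z_\sigma g\|^2=O(r^{-3})$, where $g$ ranges over the other side's witnesses. By Cauchy–Schwarz, these witnesses contribute a vector of norm $O(r^{-3/2}\sqrt{pL^3})$.

Therefore $\|Z_\sigma x_0\|^2=O(pL^3/r^3)$.

Let $x=(-U_1x_0,\,-U_2x_0,\,x_0)$, padded with zeros. Then $\|x\|^2=O(pL^3)$ and
$$Ax=(\eta\langle w_1,x_0\rangle,\ 0,\ -Z_1x_0,\ 0,\ -Z_2x_0).$$
It follows that
$$\|Ax\|^2/\gamma=O(Cp^3L^6/r^3)=O(C^{-2})\le1/16.$$
Since $\|w_1\|\le2$, we have $\|Ay_{\rm open}\|\le1/\sqrt\gamma$. Thus
$$\tfrac34\le\langle x,w_1\rangle=\langle Ax,Ay_{\rm open}\rangle+\gamma\langle x,y_{\rm open}\rangle\le\tfrac14+\gamma\|x\|\,\|y_{\rm open}\|.$$
Together with (6), this gives
$$\frac{\|y_{\rm open}\|^2}{\|y_{\rm closed}\|^2}\ge\frac1{2q\gamma\|x\|^2}=\Omega(C)>9.$$

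If $\hat x$ had relative error $1/2$ on both inputs, then $\frac12\|x^\star_{\rm open}\|\le\|\hat x\|\le\frac32\|x^\star_{\rm closed}\|$. The ratio above would be at most 9, a contradiction. ∎

### A.6 Proof of Theorem 2

For bounded $k$ the claim follows from $p\ge1$ by taking $c$ small. Otherwise let $r=\lfloor(k-1)/4\rfloor$ and $m=\lceil s/d\rceil\le2s/d$. Suppose the stated bound fails for a sufficiently small $c$. Then $r\ge CpmL^2$, and the inputs of Proposition 1 satisfy
$$1+\|A\|^2/\gamma\le1+C^2p^2L^3\le\kappa.$$
The algorithm fails on one of them, a contradiction. ∎

## Appendix B: Multi-Pass Frequent Directions: Theory

### B.1 Describing a Summary by Row Indices

**Lemma 5.** *Let $G\in\mathbb R^{n\times d'}$ be streamed by rows, and let $\gamma'>0$. With three passes and $O(\ell d'+\ell^3)$ words, one can deterministically compute a number $\lambda\le\Delta_\ell(G)/\ell+\gamma'$ and a matrix $S$, with at most $2\ell$ rows and $O(\ell^2)$ nonzero columns, such that*
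$$SGz=0\quad\Longrightarrow\quad\|Gz\|^2\le2\lambda\|z\|^2.$$

*Proof.* The first pass computes $B$ and $\mu$ from Theorem 1. Put $\lambda=\mu+\gamma'$ and $W=(B^\top B+\lambda I)^{-1/2}$. We apply $W$ through the SVD of $B$. Then
$$\|GW\|_F^2\le\|BW\|_F^2+\operatorname{tr}(G^\top G-B^\top B)/\lambda\le4\ell.$$
Let $Q$ be an orthonormal basis of the row space of $B$. Theorem 1 gives $\|G(I-QQ^\top)\|^2\le\lambda$.

The second pass computes $Q^\top G^\top GQ$. This determines an orthonormal basis $V$ of the column space of $GQ$, whose $i$-th row $v_i$ can be computed from the $i$-th row $G_i$ of $G$. Put $E_i=v_i(WG_i)^\top$. By Cauchy–Schwarz,
$$\sum_i\|E_i\|_F\le\|V\|_F\|GW\|_F\le3\ell.$$

Let $\nu=96\ell$ and $\pi_i=\min\{1,\nu\|E_i\|_F\}$. The third pass chooses weights $t_i\in\{0,1/\pi_i\}$, with $t_i=0$ if $E_i=0$. It maintains $E=\sum_i(t_i-1)E_i$ and makes each choice so as to minimize
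$$\Psi=\|E\|_F^2+\nu^{-2}\,\#\{i:t_i\ne0\}.$$
Choosing $t_i=1/\pi_i$ with probability $\pi_i$ would increase each of the two terms by at most $\|E_i\|_F/\nu$ in expectation. The greedy choice is no worse, so at the end $\Psi\le6\ell/\nu=1/16$. Thus $\|E\|\le1/4$, and $O(\ell^2)$ weights are nonzero.

Let $S$ have columns $t_iv_i$, so that $(S-V^\top)GW=E$. If $SGz=0$, then $V^\top Gz=-EW^{-1}z$. Also $(I-VV^\top)GQ=0$. Hence
$$\|Gz\|^2\le\|V^\top Gz\|^2+\lambda\|z\|^2\le\tfrac1{16}\big(\|Gz\|^2+\lambda\|z\|^2\big)+\lambda\|z\|^2.$$
Rearranging proves the claim. ∎

### B.2 Proof of Theorem 3

Let $N$ be the least power of two greater than $\ell/m$. Split the columns into $N$ groups of size at most $\lceil d/N\rceil$. Apply Lemma 5 to each column submatrix $A^{(j)}$ in turn, with $\gamma'=\gamma/N$, and keep only the resulting $S_j$ and $\lambda_j$. This takes $O(N)$ passes and $O(md+\ell^4)$ words.

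Call the rows of the matrices $S_jA^{(j)}$, padded with zeros, the *generators*. We store a combination of generators by its coefficients. One pass turns such a combination into an explicit vector. One pass also computes the inner products of an explicit vector with all the generators. The generators of a single group fit in memory, so one further pass per group orthonormalizes them.

**Merging.** Place the groups at the leaves of a balanced binary tree. A leaf keeps the span of its generators. At an internal node covering $j$ groups, let $Q$ consist of the orthonormal bases kept by its two children. Their supports are disjoint, so $Q$ has at most $4\ell$ orthonormal columns.

Compute $Q^\top A^\top AQ$ in batches of $\lceil\ell/j\rceil$ columns. Each batch takes three passes: one to make its vectors explicit, one to multiply them by $A^\top A$, and one to take inner products with $Q$. Only coordinates in the node's groups are stored, so a batch needs $O(md+\ell^3)$ words. A node takes $O(j)$ passes, and the whole tree takes $O(N\log N)=O(\ell h/m)$ passes.

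The node keeps the $2\ell$ leading eigendirections. On the discarded subspace, the squared norm of $A$ is the next eigenvalue. If $A'$ is the node's column submatrix, this eigenvalue is at most
$$\sigma_{2\ell+1}(A')^2\le\Delta_\ell(A')/\ell.$$

Let $P$ project onto the subspace kept at the root. Then $I-P$ is the sum of the projections onto the discarded subspaces, including the complements of the generators at the leaves. On each level of the tree, the quantities $\Delta_\ell(A')$ sum to at most $\Delta_\ell(A)$, as one sees by restricting $A_\ell$ to each node. Let $\lambda_*$ be the sum of the numbers $2\lambda_j$ and of the largest discarded eigenvalue at each internal node. The algorithm knows $\lambda_*$, and
$$\|A(I-P)\|^2=\|A(I-P)A^\top\|\le\lambda_*\le(2+h)\Delta_\ell(A)/\ell+2\gamma.$$

**Solving.** Put $\hat H=PA^\top AP+(\lambda_*+\gamma)I$. The inequality $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ gives
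$$\tfrac12H\preceq\hat H\preceq(2+3\lambda_*/\gamma)H.$$
The eigenvalues at the root are known. So applying $\hat H^{-1}$ takes two passes, one for the inner products with the root basis and one to form a combination of it. Applying $H$ takes one pass.

For a preconditioned system with known condition bound $\chi$, Chebyshev iteration stores $O(1)$ vectors and reduces the $H$-norm error by a factor $\delta$ in $O(\sqrt\chi\log(2/\delta))$ steps (Saad, 2003, Chapter 12). Start from zero, with $\chi=O(1+\lambda_*/\gamma)$ and $\delta=\varepsilon/\sqrt\kappa$. This gives Euclidean relative error $\varepsilon$ within the stated number of passes. ∎

### B.3 Proof of Theorem 4

**Part 1.** The lower bound is Theorem 2, since a matrix with at most $k$ rows has $d_\gamma\le k$.

For the upper bound, suppose $d_\gamma\le k$. At most $2k$ squared singular values are at least $\gamma$, and the rest sum to at most $2\gamma k$. Hence $\Delta_{2k}(A)\le2\gamma k$. Theorem 3 with $\ell=2k$ then uses $\tilde O(k/m)$ passes and $O(md+k^4)=O(md)$ words. Chebyshev iteration without a preconditioner uses $\tilde O(\sqrt\kappa)$ passes and $O(d)$ words.

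**Part 2.** For the upper bound, apply Theorem 3 with $\ell=\lceil m^{2/3}T^{1/3}\rceil$ and $\Delta_\ell(A)\le\gamma T$. Both terms are $\tilde O((T/m)^{1/3})$, and $\ell^4=O(d)$.

For the lower bound, consider an algorithm with $md$ bits and $p\le c'(T/m)^{1/3}/\log^2T$ passes, where $T\ge2$ and $c'$ is a small constant. Take $r=\lceil Cpm\log^2T\rceil$, which is at most $T$. Proposition 1 applies, and its inputs satisfy
$$\|A\|_F^2/\gamma\le(8r+1)\,Cp^2\log^3T=O(C^2mp^3\log^5T)\le T.$$
So the algorithm fails on an input in the class. For words of $w$ bits, replace $m$ by $O(mw)$ in both lower bounds. ∎
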